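# Sharp Orders for the Tuning Parameter of 3-D Navigation Functions, With and Without Obstacle Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

This report determines how large the tuning parameter $k$ of a polynomial navigation function must be in a spherical 3-D room of radius $r_0$ with $m$ obstacles. The obstacles are spheres and cylinders. No open ball of radius $\delta$ may meet three of them, counting the wall, and two that meet such a ball must be coaxial, which is automatic for spheres. Let $L=r_0/\delta$. For $m\ge 8$ and large $L$, the worst-case value of $k$ needed to remove spurious minima has order $m^{1/3}L^2$. Merging all obstacles with a $p$-Rvachev function of fixed order lowers it to order $L^2$, and no way of grouping the obstacles does better. If distances are merged in place of quadratic functions, with $p=\max\{3,\log_2L\}$, then $k\ge 80L$ suffices, and this order is again optimal. The upper bounds hold for every target, and the lower bounds use only spheres. Without coaxiality, a single cylinder can create a spurious minimum for all large $k$.

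## 1 Introduction

A navigation function turns a motion planning problem into gradient descent. The construction of Koditschek and Rimon [2] divides the $k$-th power of the squared distance to the target by a function $\beta$ that vanishes on the obstacles. After normalization, the result is maximal on the obstacle boundaries for every $k$. The absence of spurious minima is guaranteed only when $k$ is large.

Lang and Rimon [1] study this construction for 3-D rooms containing spheres and cylinders that may intersect in pairs. Their sufficient value of $k$ grows at least linearly with the number of obstacles, and it diverges as the target approaches an obstacle. Their simulations show that merging obstacles with a $p$-Rvachev function can help greatly. A room that needed $k>9$ was navigated with $k=2$ once its ten obstacles were merged. They suggest that the gain comes from the smaller number of obstacles. This report asks how far the sufficient value can be lowered, and how much merging can gain.

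**Related literature.** The existence of a suitable $k$ for disjoint spheres is proved in [2]. Filippidis and Kyriakopoulos improved that bound and made it computable from the centers and radii [3]. They also studied more general obstacle surfaces [4]. Paternain, Koditschek and Ribeiro [5] treat convex potentials and disjoint convex obstacles, and give an example of failure when their curvature condition is violated. Harmonic constructions avoid tuning by first transforming the workspace [6, 7]. I know of no earlier lower bound that matches a sufficient value of $k$ in order of magnitude.

Two ideas below are borrowed. Testing the Hessian in a direction tangent to the nearby obstacles comes from [2], and from [1] for intersecting pairs. Rvachev functions and their use as approximate distances are standard; see [8], and [9] for an application to navigation.

**Scope and contributions.** In the workspaces described in the abstract, the following bounds hold. The last column refers to a single worst-case workspace of spheres and a single target, with $L$ sufficiently large.

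| Obstacle function $\beta$ | No spurious minimum if | Worst case: a spurious minimum for every |
|---|---|---|
| Product of quadratics | $k>2+320(m+1)^{1/3}L^2$ | $k\le c\,m^{1/3}L^2$, for $8\le m\le16L^3$ |
| Quadratics merged into at most two factors | $k>2+64pL^2$ | $k\le c_pL^2$ |
| Merged distances, $p\ge3$ | $k\ge40L^{1+1/p}$ | $k\le cL$ |

Here $c>0$ is absolute and $c_p>0$ depends only on $p$. No admissible workspace has more than $16L^3$ obstacles. In addition:

- The upper bounds do not depend on the target, the obstacle radii, the gaps between pairs of spheres, or the angles at which they intersect.
- The last two lower bounds use eight spheres, and hold for every grouping and every order of merging.
- Some off-axis cylinders admitted in [1] create spurious minima for all large $k$. The guarantee stated there therefore needs an additional hypothesis.

Section 2 defines the workspaces and differentiates a merged obstacle. Section 3 proves the upper bounds, and Section 4 constructs the worst-case workspaces. Section 5 treats off-axis cylinders, and Section 6 concludes.

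## 2 3-D Workspaces and Their Encodings

### 2.1 Obstacles and Clearance

The room is $\mathcal W=\{x\in\mathbb R^3:\|x\|\le r_0\}$, and the *wall* is $\mathcal O_0=\{\|x\|\ge r_0\}$. Each internal obstacle $\mathcal O_i$, $1\le i\le m$, meets $\mathcal W$ and consists of the points within distance $r_i>0$ of a *core* $S_i$. The core is a point for a sphere, a segment for a capped cylinder, and a line for a full cylinder. The core of the wall is the origin. As in [1], put
$$\beta_0(x)=r_0^2-\|x\|^2,\qquad \beta_i(x)=\operatorname{dist}(x,S_i)^2-r_i^2 .$$
The *free space* $\mathcal F$ is the open set on which all $\beta_i$ are positive. Write $d_i(x)=\operatorname{dist}(x,\mathcal O_i)$.

Let $0<\delta\le r_0$. A workspace has **clearance $\delta$** if

1. every open ball of radius $\delta$ meets at most two of $\mathcal O_0,\dots,\mathcal O_m$, and
2. whenever such a ball meets two of them, they are *coaxial*, meaning that their cores lie on one line.

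Throughout, $L=r_0/\delta$. If all internal obstacles are spheres, condition 2 always holds, and condition 1 is a quantitative form of the ban on triple intersections in [1].

Three elementary facts will be used. First, set $\varepsilon_0=-1$ and $\varepsilon_i=1$ for $i\ge1$. Then
$$\beta_i(y)\le\beta_i(x)+\nabla\beta_i(x)\cdot(y-x)+\varepsilon_i\|y-x\|^2 .\tag{1}$$
For the wall this is an identity. For $i\ge1$, bound $\operatorname{dist}(y,S_i)$ by the distance from $y$ to the core point nearest to $x$.

Second, on $\mathcal F$ we have $\beta_i=d_i(2r_i+d_i)$ for $i\ge1$, and $\beta_0=d_0(r_0+\|x\|)$. Hence
$$\frac{\|\nabla\beta_i\|}{\beta_i}\le\frac2{d_i},\qquad \frac{\|\nabla\beta_0\|}{\beta_0}\le\frac1{d_0}.\tag{2}$$

Third, suppose that the clearance is $\delta$ and that $j$ obstacles meet a closed ball of radius $t\ge\delta$. Choose a point of each in that ball. The open $\delta$-balls about these points lie in a ball of radius $2t$, and no point belongs to three of them. Comparing volumes gives
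$$j\le16(t/\delta)^3 .\tag{3}$$
In particular, $m\le16L^3$.

### 2.2 Navigation Functions and Encodings

Let $p_d\in\mathcal F$ be the target, let $\gamma_d(x)=\|x-p_d\|^2$, and let $k>0$ be real. The functions of [1] are
$$\hat\varphi=\frac{\gamma_d^k}{\beta},\qquad \varphi=\frac{\gamma_d}{(\gamma_d^k+\beta)^{1/k}},\qquad \psi=\frac{\gamma_d}{\gamma_d+\beta^{1/k}} .$$
On $\mathcal F\setminus\{p_d\}$, all three are strictly increasing functions of
$$\Phi=k\log\gamma_d-\log\beta .$$
A **trap** is a local minimum of $\Phi$ in $\mathcal F\setminus\{p_d\}$.

For $p>1$, the $p$-Rvachev function is
$$R_p(a_1,a_2)=a_1+a_2-(a_1^p+a_2^p)^{1/p}.$$
To *merge* a family of positive functions is to replace two of them by their $R_p$ value, repeatedly and in any order, until one function remains. We consider two ways of building $\beta$ from *primitives* $f_0,\dots,f_m$.

- **Quadratic encodings.** Take $f_i=\beta_i$. Partition the indices into $M$ groups, merge each group, and multiply the $M$ results. The classical *product encoding* has $M=m+1$. Merging all internal obstacles, as in [1], gives $M=2$.
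- **Distance encodings.** Take $f_i=d_i$ for $i\ge1$, and $f_0=\beta_0/(2r_0)$, which lies between $d_0/2$ and $d_0$. Merge all of these into one function, so that $M=1$.

Put $\lambda=1$ for the product encoding and $\lambda=2p$ for all others.

### 2.3 Derivatives of a Merged Obstacle

Repeated merging might be expected to accumulate second-derivative terms. The next claim shows that they add up to a single variance, however many merges are performed.

**Claim 2.1.** *Let $b$ be obtained by merging $n$ positive functions $f_i$, and define the weights $w_i=(f_i/b)\,\partial b/\partial f_i$. Then:*

1. *$(2-2^{1/p})^{n-1}\min_i f_i\le b\le\min_i f_i$.*
2. *The weights are positive, their sum is $1$, and $w_i\le(b/f_i)^{p-1}$.*
3. *Along a line segment on which the $f_i$ are smooth, with $\xi_i=f_i'/f_i$,*
$$-(\log b)''\le\sum_i w_i\Big(2p\,\xi_i^2-\frac{f_i''}{f_i}\Big).$$

*Proof.* Consider one merge $R=R_p(a_1,a_2)$. Put $S=(a_1^p+a_2^p)^{1/p}$ and $\alpha_j=a_j/S$, so that $\alpha_1^p+\alpha_2^p=1$. We have $\partial_jR=1-\alpha_j^{p-1}>0$, and $R$ is homogeneous of degree one. Also $R\le\min(a_1,a_2)$ and $R_p(1,1)=2-2^{1/p}$. These facts give part 1 and the first two assertions of part 2.

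The function $\chi(t)=1-(1-t)^{1/p}$ is convex and vanishes at $0$. Thus $\chi(\alpha_j^p)\le\alpha_j\chi(\alpha_j^{p-1})$, and
$$\frac R{a_j}=1-\frac{\chi(\alpha_j^p)}{\alpha_j}\ge1-\chi(\alpha_j^{p-1})=(\partial_jR)^{1/p}.$$
The chain rule now gives $\partial b/\partial f_i\le(b/f_i)^p$, which completes part 2.

For part 3, put $X_j=\alpha_j-\alpha_j^p$. Then $R=S(X_1+X_2)$, and the weights of this merge are $\omega_j=X_j/(X_1+X_2)$. Direct differentiation gives
$$a_1^2\,\partial_1^2R=a_2^2\,\partial_2^2R=-a_1a_2\,\partial_1\partial_2R=-(p-1)S\alpha_1^p\alpha_2^p .$$
Writing $\zeta_j=a_j'/a_j$, we obtain
$$\frac{R''}R=\omega_1\frac{a_1''}{a_1}+\omega_2\frac{a_2''}{a_2}-\kappa(\zeta_1-\zeta_2)^2,\qquad \kappa=\frac{(p-1)\alpha_1^p\alpha_2^p}{X_1+X_2}.$$
For $0<\alpha<1$ we have $(1-\alpha^p)/p\le(1-\alpha^{p-1})/(p-1)$, because $\int_\alpha^1t^{q-1}dt$ decreases with $q$. Therefore
$$\frac{\kappa}{\omega_1\omega_2}=(p-1)\sum_{j=1}^2\frac{\alpha_j^{p-1}(1-\alpha_j^p)}{1-\alpha_j^{p-1}}\le2p .$$
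We also have the identity
$$\omega_1\zeta_1^2+\omega_2\zeta_2^2-\omega_1\omega_2(\zeta_1-\zeta_2)^2=(\omega_1\zeta_1+\omega_2\zeta_2)^2=(R'/R)^2 .$$
Induction on the number of merges now yields
$$\frac{b''}b\ge\sum_iw_i\frac{f_i''}{f_i}-2p\Big(\sum_iw_i\xi_i^2-\Big(\frac{b'}b\Big)^2\Big).$$
Part 3 follows, since $-(\log b)''=(b'/b)^2-b''/b$ and $2p\ge1$. ∎

Apply the claim to each factor of an encoding, and put $g_i=\nabla f_i/f_i$. We obtain weights with $0<w_i\le1$ and $\sum_iw_i=M$ such that
$$\nabla\log\beta=\sum_{i=0}^mw_ig_i,\qquad -(\log\beta)''\le\sum_{i=0}^mw_i\Big(\lambda\xi_i^2-\frac{f_i''}{f_i}\Big).\tag{4}$$
For the product encoding all weights equal $1$, and (4) holds with equality.

## 3 Values of $k$ That Ensure a Unique Minimum

In this section the workspace has clearance $\delta$ and the target is any point of $\mathcal F$.

### 3.1 Near and Far Obstacles

Given $x\in\mathcal F$, call $\mathcal O_i$ *near* if $d_i(x)<\delta$ and *far* otherwise. Put $y_i=r_0/d_i(x)$. The next claim shows that only far obstacles can force $k$ to be large.

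**Claim 3.1.** *If $x$ is a trap of a quadratic encoding or of a distance encoding, then*
$$k\le2+16\lambda\sum_{i\ \mathrm{far}}w_i\,y_i^2 .\tag{5}$$

*Proof.* There are at most two near obstacles, and their cores lie on a line $\Gamma$. Choose a unit vector $u$ orthogonal to a plane containing $\Gamma$ and $x$. If there is no near obstacle, choose any unit vector. For each near obstacle,
$$\beta_i(x+tu)=\beta_i(x)+\varepsilon_it^2 .\tag{6}$$
Every $\beta_i(x+tu)$, near or far, is a polynomial of degree at most two on some interval $0\le t\le t_0$. Primes below denote right derivatives at $t=0$.

Put $e=x-p_d$. Since $x$ is a critical point,
$$\frac{2k\,e}{\gamma_d}=\sum_iw_ig_i,\qquad\text{and so}\qquad 2k=\sum_iw_i\,g_i\cdot e .\tag{7}$$
We have $(\log\gamma_d)''\le2/\gamma_d$. Use this together with (4), and add $2\sum_iw_i\,g_i\cdot e-4k=0$. This gives
$$\gamma_d\,\Phi''\le-2k+\sum_iw_iT_i,\qquad T_i=2g_i\cdot e+\lambda\gamma_d\,\xi_i^2-\gamma_d\frac{f_i''}{f_i}.\tag{8}$$

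Each primitive has the form $f_i=H_i(\beta_i)$, where $H_i(t)$ is $t$, $t/(2r_0)$ or $\sqrt{t+r_i^2}-r_i$. These functions are increasing and concave, and they vanish at $0$. Hence $g_i=\vartheta_i\nabla\beta_i/\beta_i$, where $\vartheta_i=\beta_iH_i'(\beta_i)/H_i(\beta_i)\in(0,1]$.

*Near obstacles.* By (6), $\xi_i=0$ and $f_i''/f_i=2\varepsilon_i\vartheta_i/\beta_i$. Applying (1) with $y=p_d$ gives
$$T_i=2\vartheta_i\,\frac{\nabla\beta_i\cdot e-\varepsilon_i\gamma_d}{\beta_i(x)}\le2\vartheta_i\,\frac{\beta_i(x)-\beta_i(p_d)}{\beta_i(x)}<2 .$$

*Far internal obstacles.* Here $f_i$ is convex, $\|e\|\le2r_0$ and $y_i\ge1/2$. By (2),
$$T_i\le8y_i+16\lambda y_i^2\le32\lambda y_i^2 .$$

*A far wall.* Here $-f_0''/f_0=2/\beta_0\le2/(r_0d_0)$ and $y_0\ge1$. By (2),
$$T_0\le4y_0+4\lambda y_0^2+8y_0\le32\lambda y_0^2 .$$

At a trap, $\Phi'=0$ and $\Phi''\ge0$. Substituting the three estimates into (8) proves (5). ∎

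List the values $y_i$ of the far obstacles in decreasing order as $y_{(1)},y_{(2)},\dots$. By (3),
$$y_{(j)}\le L\min\{1,(16/j)^{1/3}\}.\tag{9}$$

### 3.2 Quadratic Encodings

**Claim 3.2.** *A quadratic encoding with $M$ factors has no trap if*
$$k>2+16\lambda\min\{M,\,20M^{1/3}\}\,L^2 .$$

*Proof.* The weights lie in $[0,1]$ and have sum $M$. So the sum in (5) is at most the sum of the $M$ largest values of $y_{(j)}^2$. By (9) this is at most $ML^2$. It is also at most
$$16^{2/3}L^2\sum_{j\le M}j^{-2/3}\le3\cdot16^{2/3}M^{1/3}L^2<20M^{1/3}L^2 .\qquad∎$$

The choices $(M,\lambda)=(m+1,1)$ and $(M,\lambda)=(2,2p)$ give the first two upper bounds in the table. As [1] suggested, merging helps by lowering the number of factors, but that number enters only through its cube root.

### 3.3 Distance Encodings

With distances as primitives, the far obstacles receive small weights at every critical point. This allows a much smaller $k$.

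**Claim 3.3.** *A distance encoding with $p\ge3$ has no trap if $k\ge40L^{1+1/p}$. In particular, $k\ge80L$ suffices when $p=\max\{3,\log_2L\}$.*

*Proof.* Let $x$ be a trap. For these primitives $\|g_i\|\le1/d_i$, and the weights have sum $1$. Equation (7) gives $2k/\|e\|\le1/\min_id_i$. Therefore
$$\beta(x)\le\min_if_i\le\min_id_i\le r_0/k .$$
Since $f_i\ge d_i/2$, Claim 2.1 gives $w_i\le(2y_i/k)^{p-1}$. By (9) and $p\ge3$,
$$\sum_jy_{(j)}^{p+1}\le L^{p+1}\Big(16+\int_{16}^\infty(16/t)^{4/3}dt\Big)=64L^{p+1}.$$
Inequality (5) with $\lambda=2p$ now gives
$$k\le2+1024\,p\,(2/k)^pL^{p+1}\,k\le2+1024\,p\,20^{-p}\,k\le2+k/2 .$$
This contradicts $k\ge40$. ∎

**Non-degeneracy.** Fix an encoding and $k$. For almost every target, all critical points of $\Phi$ are non-degenerate. To see this, put $G=\nabla\log\beta$ and $J(v)=2kv/\|v\|^2$. The map $J$ is its own inverse, so $x$ is critical exactly when $G(x)\neq0$ and $p_d=P(x)$, where $P(x)=x-J(G(x))$. At such a point $DP=DJ(G)\,D^2\Phi$. The map $P$ is locally Lipschitz, and it is smooth off the finitely many planes where cylinders meet their caps. The image of these planes has measure zero. By Sard's theorem, so does the set of critical values of $P$. ∘

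## 4 Workspaces That Require a Large $k$

All workspaces in this section consist of spheres and have clearance $\delta=1$. Traps are found by comparing values, using the following observation.

**Claim 4.1.** *Let $\beta$ be continuous and positive on $\mathcal F$, and tend to zero at $\partial\mathcal F$. Let $K$ be a compact set that meets $\mathcal F$ and does not contain $p_d$. Suppose that every $x\in\mathcal F\cap\partial K$ has a point $x'\in\mathcal F\cap K$ with $\Phi(x')<\Phi(x)$. Then $K$ contains a trap.*

*Proof.* Within $K$, the function $\Phi$ tends to $+\infty$ at $\partial\mathcal F$. It therefore attains its minimum over $\mathcal F\cap K$. By hypothesis, a minimizer cannot lie on $\partial K$. ∎

Such a trap captures an open set of initial positions, since descent cannot leave $K$ from a point where $\Phi$ is smaller than its infimum on $\mathcal F\cap\partial K$.

### 4.1 A Groove with Stoppers

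Two large spheres form a circular groove. The attraction presses the robot into the groove but pulls it along the groove only weakly, so small obstacles above the groove can hold it.

Let $r_0=L=3\ell$ and $p_d=(-2\ell,0,0)$. Let $\mathcal O_1,\mathcal O_2$ have radius $\sqrt2\,\ell$ and centers $(0,0,\pm\ell)$. Use cylindrical coordinates $(\rho,\theta,z)$, and put $h=\|x\|^2-\ell^2$. Then
$$\beta_{1,2}=h\mp2\ell z,\qquad\beta_0=8\ell^2-h,\qquad\gamma_d=h+5\ell^2+4\ell\rho\cos\theta .\tag{10}$$
Choose parameters with
$$s\ge1,\qquad A\ge300,\qquad\ell\ge4A^2s,$$
and put $D=As$ and $\theta_0=D/\ell$. Let $q_\pm$ be the points with $(\rho,\theta,z)=(\ell+11s,\pm\theta_0,0)$. A *stopper* is a sphere contained in the ball of radius $s$ about $q_+$ or $q_-$.

Every point of a stopper has $\rho\ge\ell+10s$ and $|z|\le s$. Its squared distance from $(0,0,\pm\ell)$ is thus at least $2\ell^2+18\ell s>(\sqrt2\ell+2)^2$. So the stoppers are at distance more than $2$ from $\mathcal O_1$ and $\mathcal O_2$. All of these obstacles are at distance more than $2$ from the wall.

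Define
$$K=\{\,2\ell|z|\le h\le2\ell s,\ \ |\theta|\le\theta_0\,\}.$$
The set $\mathcal F\cap\partial K$ lies in the union of the *lid* $h=2\ell s$ and the two *sides* $\theta=\pm\theta_0$. Since $\rho^2=\ell^2+h-z^2$, on $K$ we have
$$|z|\le s,\qquad\ell\le\rho\le\ell+s,\qquad5\ell^2\le\gamma_d\le10\ell^2 .\tag{11}$$
In particular, $K$ meets no stopper. Each stopper $\mathcal O_j$ satisfies
$$\beta_j\le9D^2\ \text{ on }K,\qquad\beta_j\le169s^2\ \text{ on its own side},\qquad\beta_j\ge D^2/4\ \text{ where }\theta=0 .\tag{12}$$
Indeed, a point of the side $\theta=\pm\theta_0$ is within $12s$ of $q_\pm$. Every point of $K$ is within $2\rho\theta_0+12s\le3D-s$ of $q_\pm$. Finally, $q_\pm$ is at distance $(\ell+11s)\sin\theta_0\ge0.9D$ from the plane containing $\theta=0$.

### 4.2 Merged Obstacles

The lower bound applies to more than Rvachev functions. Given primitives $f_i$ and $\Lambda\ge1$, call a continuous function $\beta$ on $\mathcal F$ **$\Lambda$-comparable** if, for some partition of the indices into groups $G$,
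$$\Lambda^{-1}\le\frac{\beta}{\prod_G\min_{i\in G}f_i}\le\Lambda .$$
Such a $\beta$ may depend on $k$ and on the target. For eight internal obstacles, Claim 2.1 shows that all encodings of Section 2.2 qualify with $\Lambda=(2-2^{1/p})^{-8}$. This number is less than $12$ when $p\ge3$.

**Claim 4.2.** *For every $\Lambda\ge1$ there are $c,L_0>0$ with the following property. For every $L\ge L_0$ there are a target and a workspace of eight spheres, with clearance $1$ and $r_0=L$, such that:*

1. *with the quadratic primitives, every $\Lambda$-comparable $\beta$ has a trap for every $0<k\le cL^2$;*
2. *with the distance primitives, every $\Lambda$-comparable $\beta$ has a trap for every $0<k\le cL$.*

*Proof.* Use the groove, with stoppers $\mathcal O_3,\mathcal O_4$ of radius $1/4$ centered at $q_\pm$. Add a *cage* $\mathcal O_5,\dots,\mathcal O_8$. Its centers are the vertices of a regular tetrahedron,
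$$x_c+a(\pm1,\pm1,\pm1),\qquad x_c=(0,2\ell,0),$$
with an even number of minus signs. Their common radius $r$ is given by $r^2=8a^2/3-4a$, where $a\ge3$. Thus $a\le r\le\sqrt{8/3}\,a$. The constants $a,A,s$ will depend only on $\Lambda$, and $\ell$ is then taken sufficiently large.

*Clearance.* A face of the tetrahedron has squared circumradius $8a^2/3$. If $o$ is its center, the mean of the three corresponding $\beta_i(x)$ equals $\|x-o\|^2+4a$. If the open unit ball about $x$ met all three spheres, each $\beta_i(x)$ would be less than $2r+1\le4a$. This is impossible. Apart from pairs within the cage and the pair $\mathcal O_1,\mathcal O_2$, any two obstacles are at distance more than $2$. So the workspace has clearance $1$.

Below we repeatedly use the fact that, for a group $G$ and points $x,x'$,
$$\frac{\min_{i\in G}f_i(x)}{\min_{i\in G}f_i(x')}\le\max_{i\in G}\frac{f_i(x)}{f_i(x')}.\tag{13}$$
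There are at most nine groups.

*The cage handles small $k$.* Let $T$ be the solid tetrahedron. Let $v$ be the common value of the four cage primitives at $x_c$. For quadratics $v\ge a^2/3$, and for distances $v\ge(\sqrt3-\sqrt{8/3})a\ge a/11$. In both cases the cage primitives are at most $32v$ on $\mathcal F\cap T$. For large $\ell$, the other five primitives exceed $v$ on $T$ and vary there by a factor of at most $2$.

Let $x\in\mathcal F$ lie on a face with center $o$, and let $\mu_i$ be its barycentric coordinates in that face. Then
$$\sum_i\mu_i\beta_i(x)=4a-\|x-o\|^2 .$$
So some cage sphere has $\beta_i(x)\le4a$, and hence $d_i(x)\le4a/(2r)\le2$. For either kind of primitive, $f_i(x)\le22v/a$.

The group containing this sphere has minimum at least $v$ at $x_c$. Applying (13) to the other groups gives
$$\frac{\beta(x)}{\beta(x_c)}\le\Lambda^2\,32^8\,\frac{22}a .$$
Fix $a$ so that the right side is less than $1/3$. On $T$ we have $\|\nabla\log\gamma_d\|\le1/\ell$ and $\|x-x_c\|\le2a$. Therefore
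$$\Phi(x)-\Phi(x_c)>\log3-2ak/\ell .$$
By Claim 4.1, there is a trap whenever
$$0<k\le\ell/(2a).\tag{14}$$
This proves part 2.

*The groove handles large $k$.* Use the quadratic primitives, and assume $\ell/s\le k\le\ell^2/D^2$. Put $h^\circ=\ell^2/k$, so that $D^2\le h^\circ\le\ell s$. Let $x^\circ\in\mathcal F\cap K$ have $h=h^\circ$, $z=0$ and $\theta=0$. For $x\in\mathcal F\cap K$, put $\tau=h(x)/h^\circ$.

We have $\rho(x)\cos\theta(x)\ge\ell(1-\theta_0^2/2)$ and $\rho(x^\circ)\le\ell+h^\circ/(2\ell)$. So (10) gives
$$\gamma_d(x)-\gamma_d(x^\circ)\ge h-3h^\circ-2D^2\ge h-5h^\circ .$$
Using $\log(y/y')\ge(y-y')/y$ and (11), we obtain
$$k\log\frac{\gamma_d(x)}{\gamma_d(x^\circ)}\ge\frac\tau{10}-1 .$$
The ratio $\beta_i(x)/\beta_i(x^\circ)$ is at most $2\tau$ for $i=1,2$. It is at most $36$ for $i=3,4$, by (12). For large $\ell$, the wall and cage functions exceed $\ell^2$ on $K$, and their ratios are at most $2$. By (13),
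$$\frac{\hat\varphi(x^\circ)}{\hat\varphi(x)}\le E(\tau),\qquad E(\tau)=\Lambda^2\big(36(1+\tau)\big)^9\exp(1-\tau/10).\tag{15}$$
The function $E$ is bounded on $[0,\infty)$ and tends to zero at infinity. Fix $\tau_0\ge2$ such that $E(\tau)<1$ for all $\tau\ge\tau_0$. On the lid $\tau=2ks/\ell$, so $\Phi(x)>\Phi(x^\circ)$ there once $k\ge\tau_0\ell/(2s)$.

Now let $x$ lie on a side, and consider the group containing the stopper of that side. Its minimum is at most $169s^2$ at $x$. It is at least $D^2/4$ at $x^\circ$, because every primitive is. So the right side of (15) may be multiplied by $676/A^2$. Fix $A\ge300$ with $A^2>676\sup E$. Then $\Phi(x)>\Phi(x^\circ)$ on the sides as well.

By Claim 4.1, there is a trap whenever
$$\frac{\tau_0\ell}{2s}\le k\le\frac{\ell^2}{A^2s^2}.\tag{16}$$
Take $s=\tau_0a$. The ranges (14) and (16) then meet, which proves part 1. ∎

**Why the primitives matter.** In the groove the robot settles at a height of order $\ell/k$. The quadratic function of a large sphere multiplies this height by $\ell$. Until $k$ reaches order $\ell^2$, the encoding therefore ranks the stoppers as closer than the groove surfaces. Distance encodings do not have this distortion. ∘

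### 4.3 The Product Encoding

In a product, the repulsions of many stoppers add up. This supplies the factor $m^{1/3}$.

**Claim 4.3.** *There are absolute constants $c,L_0>0$ with the following property. For $L\ge L_0$ and $8\le m\le16L^3$, there are a target and a workspace of at most $m$ spheres, with clearance $1$ and $r_0=L$, whose product encoding has a trap for every $0<k\le c\,m^{1/3}L^2$.*

*Proof.* Put $A=300$ and
$$n=\Big\lfloor\min\Big\{\Big(\frac{m-2}2\Big)^{1/3},\ \frac{\ell}{24A^2}\Big\}\Big\rfloor .$$
Since $m\le16L^3$, the quantity $n+1$ is at least a positive absolute constant times $m^{1/3}$. If $n<110$, then $m$ is bounded, and Claim 4.2 with $\Lambda=1$ gives the result. Assume from now on that $n\ge110$.

Use the groove with $s=6n$ and no cage. On each side, place $N=n^3$ stoppers of radius $1/4$ at the points
$$q_\pm+3(j_1,j_2,j_3),\qquad j_1,j_2,j_3\in\{0,\dots,n-1\}.$$
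They lie within distance $s$ of $q_\pm$ and are at distance more than $2$ from one another. So the clearance is $1$, and there are $2N+2\le m$ spheres. We verify the hypothesis of Claim 4.1 for
$$0<k\le\frac{N\ell^2}{D^2}=\frac{n\ell^2}{36A^2},$$
which is enough.

*The sides.* Given $x\in\mathcal F$ on a side, rotate it about the $z$-axis to the point $x'$ with $\theta=0$. The functions $\beta_0,\beta_1,\beta_2$ do not change. By (12),
$$\frac{\beta(x)}{\beta(x')}\le\Big(\frac{169s^2\cdot9D^2}{(D^2/4)^2}\Big)^N=\Big(\frac{156}{300}\Big)^{2N}<\exp(-N).$$
By (10), the rotation increases $\gamma_d$ by $4\ell\rho(1-\cos\theta_0)\le4D^2$. By (11), it increases $\log\gamma_d$ by at most $D^2/\ell^2$. Hence
$$\Phi(x)-\Phi(x')>N-kD^2/\ell^2\ge0 .$$

*The lid.* Given $x\in\mathcal F$ on the lid, with coordinates $(\rho,\theta,z)$, let $x'$ have the same $\theta$, with $h=\ell s$ and zero third coordinate. Its radial coordinate $\rho'$ satisfies
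$$\rho-\rho'=\frac{\ell s-z^2}{\rho+\rho'}\ge\frac{s(\ell-s)}{2(\ell+s)}\ge\frac s4 .$$
By (10), the move from $x$ to $x'$ decreases $\gamma_d$ and increases $\beta_0$. Moreover,
$$\beta_1(x)\beta_2(x)\le4\ell^2s^2=4\beta_1(x')\beta_2(x').$$

It remains to show that the stoppers make up for this factor $4$. Let $\hat\rho$ be the horizontal unit vector at angle $\theta$. Let $c_j$ be the center of a stopper, with third coordinate $z_j$. Since $2(\ell+11s)\theta_0^2\le4A^2s^2/\ell\le s$,
$$\hat\rho\cdot c_j\ge(\ell+11s)\cos2\theta_0-s\ge\ell+9s .$$
Therefore
$$\begin{aligned}\beta_j(x')-\beta_j(x)&=(x-x')\cdot(2c_j-x-x')\\&=(\rho-\rho')(2\hat\rho\cdot c_j-\rho-\rho')+z(2z_j-z)\\&\ge\frac s4\cdot16s-3s^2=s^2 .\end{aligned}$$
By (12), $\beta_j(x')/\beta_j(x)\ge1+1/(9A^2)$. The product of these ratios over all stoppers is at least $1+2N/(9A^2)$. This exceeds $4$ because $N\ge110^3$. Hence $\Phi(x')<\Phi(x)$. ∎

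## 5 Off-Axis Cylinders

Coaxiality cannot simply be dropped from Section 3. The following workspaces are built from the obstacle catalog of [1] and have no triple intersections.

**Claim 5.1.** *Consider either of the following workspaces.*

1. *There is a single full cylinder of radius $r$. Its axis is at distance $a$ from the center of the room, where $r<a$, $\ a+r<r_0$ and $a^2+r^2>r_0^2/2$.*
2. *There are a full cylinder of radius $r$ and a sphere of radius $R$. The center of the sphere is at distance $a$ from the axis, where $|a-r|<R<a+r$. The room is sufficiently large and is centered on the axis.*

*Let $\beta$ be any fixed continuous function on $\overline{\mathcal F}$ that is positive on $\mathcal F$ and zero on $\partial\mathcal F$. Then there is a nonempty open set of targets for which a trap exists for all sufficiently large $k$.*

*Proof.* It suffices to find a target for which $\gamma_d$ has a strict local minimum on $\overline{\mathcal F}$ at a point $x^*\ne p_d$. Indeed, take a small closed ball $K$ about $x^*$. There are a point $x^\circ\in\mathcal F\cap K$ and a number $\eta<1$ such that $\gamma_d(x^\circ)<\eta\gamma_d(x)$ on $\overline{\mathcal F}\cap\partial K$. This inequality persists for nearby targets. On $\mathcal F\cap\partial K$ it gives
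$$\frac{\hat\varphi(x^\circ)}{\hat\varphi(x)}\le\eta^k\,\frac{\max\beta}{\beta(x^\circ)},$$
so Claim 4.1 applies for large $k$.

We use the second-order sufficient condition for constrained minima [10, Theorem 12.6], in the following form. Suppose that $\beta_i$ and $\beta_j$ vanish at $x^*$ and have independent gradients there. Suppose that $\nabla\gamma_d=\mu_1\nabla\beta_i+\mu_2\nabla\beta_j$ at $x^*$, with $\mu_1,\mu_2>0$. If the Hessian of $\gamma_d-\mu_1\beta_i-\mu_2\beta_j$ is positive on a vector $u\neq0$ orthogonal to both gradients, then $x^*$ is a strict local minimum of $\gamma_d$ on $\{\beta_i\ge0,\ \beta_j\ge0\}$.

Make the cylinder axis the $z$-axis. Let the second surface, which is the wall in case 1 and the sphere in case 2, have center $(o,0)$, where $o\in\mathbb R^2$ and $\|o\|=a$. Put $\varepsilon=-1$ in case 1 and $\varepsilon=1$ in case 2. Write $x^*=(v,z)$ with $\|v\|=r$, and $u=(u_h,u_z)$. The gradient condition and the Hessian condition become
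$$p_d=x^*-\mu_1(v,0)-\varepsilon\mu_2(v-o,z),\qquad(1-\varepsilon\mu_2)\|u\|^2>\mu_1\|u_h\|^2 .\tag{17}$$

*Case 1.* Choose $v$ with $v\cdot o=-r^2$. The point $x^*$ lies on the wall when $z^2=r_0^2-a^2-3r^2$. This number is positive, because $a^2+3r^2<(a+r)^2$. Since $z\neq0$, the two gradients are independent.

Take $u_h=v^\perp$ and $u_z=v^\perp\cdot o/z$, where $v^\perp$ is $v$ rotated by a right angle. Then
$$u_z^2=\frac{r^2(a^2-r^2)}{z^2}>r^2,$$
where the inequality is equivalent to $a^2+r^2>r_0^2/2$. Thus $\|u\|^2>2\|u_h\|^2$. Choose $b\in(1,3)$ so close to $1$ that $\|u\|^2>(1+b)\|u_h\|^2$, and put $\mu_1=1+b$.

For $\mu_2=0$, equation (17) gives $p_d=(-bv,z)$. At this point the cylinder function equals $(b^2-1)r^2$ and the wall function equals $(3-b)(1+b)r^2$. Both are positive. For small $\mu_2>0$ the target therefore remains free, and the inequality in (17) still holds.

*Case 2.* The circles $\|v\|=r$ and $\|v-o\|=R$ cross transversally. Let $v$ be a crossing point, and take $z=0$, $u=(0,0,1)$ and $\mu_2=1/2$. The inequality in (17) holds for every $\mu_1$. For large $\mu_1$, the target lies outside both obstacles. Take the room large enough to contain the sphere and the target in its interior. ∎

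**Relation to the guarantee of [1].** Case 1 includes every sufficiently thin cylinder whose axis crosses the wall at an angle below $45^\circ$. In case 2 the traps lie arbitrarily close to the intersection curve when $k$ is large. So Claim 3.6 of [1] fails for such sphere–cylinder pairs. Its proof assigns the second derivative $2$ to both obstacle functions in the test direction. For a cylinder this requires the direction to be orthogonal to the axis, which coaxiality ensures. ∘

## 6 Conclusions

For workspaces of clearance $\delta$, the worst-case tuning parameter of the product encoding has order $m^{1/3}L^2$. Merging the quadratic obstacle functions removes the factor $m^{1/3}$, and eight spheres show that it cannot remove the factor $L^2$. The small values of $k$ observed after merging in [1] are therefore not available in every workspace. Merging distances with $p=\max\{3,\log_2L\}$ reaches order $L$, which is optimal among the comparable encodings of Section 4.2.

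Several questions remain. The constants in the upper and lower bounds are far apart. For distance encodings with fixed $p$, the order has been located only between $L$ and $L^{1+1/p}$. The lower bounds use intersecting spheres, so disjoint spheres may admit smaller values. Finally, the upper bounds do not cover the perpendicular cylinder crossings of [1], or ball joints inside which cylinders overlap.
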